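\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{problem}{Problem}

\newcommand{\IR}{\mathbb{R}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}
\DeclareMathOperator{\diag}{diag}

\title{A Scalar Proof of LMI Certificates for Local Dissipativity}
\author{Claude}
\date{Autonomous unpublished manuscript}

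\begin{document}
\maketitle

\begin{abstract}
Strong and Bridgeman certify local QSR dissipativity of a $\mathcal C^2$ control
affine system, for $\Q\prec0$ and $\R\succ0$, by finitely many linear matrix
inequalities (LMIs). We give a short proof of their certificate, with their
constants. Evaluating each LMI at one explicit vector removes its multipliers and
leaves a scalar inequality, to which we apply Jensen's inequality on a simplex or
Taylor's theorem on a ball. For continuous piecewise affine (CPA) storage
functions, used when the input terms vanish at the origin, this proves their
theorem as stated. For combined quadratic and CPA functions, it proves the
pointwise matrix inequality under their constraints. The integral inequality then
holds under one more linear constraint, and can fail without it. We also prove
that the LMIs are feasible on some triangulation of a polyhedral region. This
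assumes a $\mathcal C^1$ storage function that is strict away from the origin, and
a strictly dissipative linearization whose quadratic storage function, in the
combined case, is locally the larger of the two.
\end{abstract}

\section{Introduction}

Dissipativity describes a system by one inequality between its inputs and outputs,
and the descriptions of several subsystems can be combined to prove that their
interconnection is stable \cite{Willems,MH}. To use this theory on a nonlinear
system, one looks for a storage function, which must satisfy an inequality at
every state \cite{HM}. A solver handles only finitely many constraints. Every
numerical method therefore faces two questions: do its constraints imply the
inequality everywhere, and can they be met?

For Lyapunov functions, the continuous piecewise affine (CPA) method answers both.
It imposes a decrease condition, with a margin for curvature, at the vertices of a
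triangulation. Away from the equilibrium, feasibility follows by interpolating a
smooth Lyapunov function \cite{BGH}. Near an exponentially stable equilibrium,
Giesl and Hafstein obtain it from a specially designed fan of simplices \cite{GH}.
The method was carried over to the $\mathcal L_2$ gain in \cite{LB}, and was
expressed through linear matrix inequalities (LMIs) in \cite{SLB}.

Strong and Bridgeman \cite{SB} extended it to QSR dissipativity. Their main result
is the LMI certificate of \cite[Theorems 12 and 13]{SB}, and
\cite[Theorems 15--17]{SB} address its feasibility. Their proof, like that of the
special case in \cite{SLB}, starts from the dissipation condition and builds the
LMIs. It uses two interpolation estimates, a matrix version of each, and a third
matrix bound for a ball
\cite[Lemmas 9 and 18, Theorems 10 and 11, Corollary 19]{SB}. Off-diagonal
remainders are moved to the diagonal by Young's relation, estimated there, and
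moved out again by Schur complements. We know of no other proof.

\subsection*{Contributions}

We start from the LMIs and evaluate each at a single vector. The multipliers drop
out, and only one scalar function remains to be estimated. No matrix error bound,
Young's relation or Schur complement enters the proof of the certificate, and the
simplices at the origin are covered by the same argument as the others. We use no
result of \cite{SB} or \cite{SLB}. Under the standing assumptions of
Section~\ref{sec:background}, our statements compare with those of \cite{SB} as
follows.
\begin{itemize}
\item Theorem~\ref{thm:cpa} is \cite[Theorem 12]{SB}, with the same hypotheses and
constants.
\item Theorem~\ref{thm:combined} corresponds to \cite[Theorem 13]{SB}. The matrix
inequality holds under the printed constraints. The integral inequality does not,
because the combined function may jump (Section~\ref{sec:jump}). We prove it after
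adding the linear constraint \eqref{eq:extra}.
\item Theorems~\ref{thm:findCPA}--\ref{thm:findBoth} are
\cite[Theorems 15--17]{SB} with explicit strictness hypotheses, and with
$\mathcal C^1$ in place of $\mathcal C^2$ storage functions. Strictness is assumed
informally in \cite{SB}. Without it at the origin, all three statements are false
(Section~\ref{sec:strict}).
\end{itemize}
The proof of the certificate ends with Section~\ref{sec:analysis}, and
Section~\ref{sec:guarantees} treats feasibility. The individual tools are
classical and are credited where they appear.

\subsection*{Notation}

The Euclidean and spectral norms are written $\norm{\cdot}$. The vector of absolute
values of the entries of $z$ is $|z|$. We put $e(a)=a/\norm a$, and let $e(0)$ be
any unit vector. The closed ball of radius $\epsilon$ about the origin is
$B_\epsilon$. A set $\Psi$ has interior $\Psi^\circ$ and boundary $\partial\Psi$.
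The Jacobian of $f$ is $f'$, the $k$th column of $G$ is $G_k$, and $*$ marks a
block determined by symmetry. A \emph{curvature bound} for a function on a set is
an upper bound there for the absolute values of all second partial derivatives of
all its entries. We often bound the spectral norm by the Frobenius norm.

\section{Problem Statement and Background}\label{sec:background}

Let $\Xcal\subset\IR^n$ be compact with $0\in\Xcal^\circ$. We study the system
\[
\dot x=f(x)+\bar G(x)u,\qquad y=h(x)+\bar J(x)u,\qquad
\bar G=\B+G,\quad \bar J=\D+J,
\]
with $u\in\IR^m$ and $y\in\IR^p$. The functions $f,G,h,J$ are $\mathcal C^2$ on
$\Xcal$ and vanish at the origin. We write $\A=f'(0)$ and $\C=h'(0)$. The supply
rate is
\[
w(u,y)=y^\top\Q y+2y^\top\bS u+u^\top\R u,\qquad \Q\prec0,\quad\R\succ0 .
\]
Throughout, $\hat s\ge\norm\bS$. The multipliers
$\Pi_1,\Pi_4,\Pi_5,\Pi_6\in\IR^{m\times m}$ and
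$\Pi_2,\Pi_3,\Pi_7,\Pi_8,\Pi_9\in\IR^{p\times p}$ are diagonal and positive
definite, and $\pi_i$ is the least diagonal entry of $\Pi_i^{-1}$.

\subsection{Local Dissipativity}

A \emph{storage function} is a function $V:\Xcal\to[0,\infty)$ such that
\begin{equation}\label{eq:diss}
V(x(T))-V(x(0))\le\int_0^T w(u,y)\,dt
\end{equation}
for every square integrable input and every trajectory that stays in $\Xcal$ on
$[0,T]$. The integral is then at least $-V(x(0))$. On a subset of $\Xcal$ that is
invariant under small inputs, this lower bound is local QSR dissipativity in the
sense of \cite[Definition 2]{SB}.

The pointwise form of \eqref{eq:diss} is the matrix inequality
$\M(x,\nabla V(x))\preceq0$, where
\[
\M(x,g)=\bmat{g^\top f&\frac12g^\top\bar G-h^\top\bS&h^\top\\
 *&-\R-\bS^\top\bar J-\bar J^\top\bS&\bar J^\top\\ *&*&\Q^{-1}} .
\]
The quadratic form of $\M(x,g)$ at the vector $(1,u,z)$ is
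\begin{equation}\label{eq:q}
q(x)=g^\top(f+\bar Gu)+2(h+\bar Ju)^\top(z-\bS u)-u^\top\R u+z^\top\Q^{-1}z .
\end{equation}
The multiples of such vectors are dense, so $\M(x,g)\preceq0$ if and only if
$q(x)\le0$ for all $u$ and $z$. The choice $z=-\Q y$ turns $q(x)\le0$ into
$g^\top\dot x\le w(u,y)$. The following standard argument integrates this for
piecewise smooth functions.

\begin{lem}\label{lem:integrate}
Let $V:\Xcal\to[0,\infty)$ be continuous, and let
$V_1,\dots,V_s\in\mathcal C^1(\IR^n)$. Suppose that for each $x\in\Xcal$ some $i$
satisfies $V(x)=V_i(x)$ and $\M(x,\nabla V_i(x))\preceq0$. Then $V$ is a storage
function.
\end{lem}

\begin{proof}
Put $v(t)=V(x(t))$ and $v_i(t)=V_i(x(t))$. The interval $v([t_0,t_1])$ is covered
by the intervals $v_i([t_0,t_1])$. Hence
$|v(t_1)-v(t_0)|\le\sum_i\int_{t_0}^{t_1}|\dot v_i|\,dt$, and $v$ is absolutely
continuous. The derivative of $v-v_i$ vanishes almost everywhere on the zero set
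of $v-v_i$. Thus $\dot v\le w(u,y)$ almost everywhere, which gives
\eqref{eq:diss}.
\end{proof}

\subsection{Continuous Piecewise Affine Functions}

A \emph{triangulation} $\Tcal$ of a set is a finite family of $n$-simplices with
that union, any two of which are disjoint or meet in a common face. As in
\cite{SB}, a simplex that contains the origin must have it as a vertex. One
stellar subdivision arranges this. A \emph{CPA function} $V$ is continuous and is
affine on each $\sigma\in\Tcal$, where its gradient is $\nabla V_\sigma$.

Following \cite{SB}, give the vertices $x_0,\dots,x_n$ of $\sigma$ the weights
\[
c_j=\begin{cases}
\norm{x_j}\bigl(\norm{x_j}+\max_k\norm{x_k}\bigr)&\text{if }0\in\sigma,\\
\max_k\norm{x_j-x_k}^2&\text{if }0\notin\sigma.
\end{cases}
\]
For every convex combination $x=\sum_j\lambda_jx_j$,
\begin{equation}\label{eq:var}
\sum_j\lambda_j\norm{x_j}^2-\norm x^2
=\frac12\sum_{j,k}\lambda_j\lambda_k\norm{x_j-x_k}^2
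\le\frac12\sum_j\lambda_jc_j .
\end{equation}
The equality is the usual identity for a variance. If $0\in\sigma$, the inequality
follows from the left side and $c_j\ge2\norm{x_j}^2$. Otherwise it follows from the
middle expression.

\section{Error bounds for storage function synthesis}\label{sec:bounds}

We now state the two LMIs of \cite{SB}, with their blocks grouped but their entries
unchanged, and show that each implies $q\le0$.

\subsection{Bounds on a Simplex}

Fix a simplex $\sigma\subset\Xcal$. Let $\beta$, $\rho_a$, $\mu_k$ and $\theta$ be
curvature bounds on $\sigma$ for $f$, the $a$th entry of $h$, $G_k$ and $J$. Put
$\rho=(\rho_a)\in\IR^p$, $\mu=(\mu_k)\in\IR^m$ and $\vartheta=\sqrt{pm}\,\theta$.
For $g\in\IR^n$ and $l\ge0$, the LMI at the vertex $x_j$ is
\begin{equation}\label{eq:vertex}
\bmat{\M(x_j,g)+\Delta_j&\F_j^\top\\ \F_j&-\Gamma}\preceq0,
\qquad
\F_j=nc_j\bmat{\hat s\rho&0&0\\ l\mu&0&0\\ \rho&0&0\\ 0&\vartheta\I&0},
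\end{equation}
where
\begin{align*}
\Delta_j&=\tfrac12\diag\bigl(nc_jl\beta,\ \ nc_j\hat s\vartheta\I+\Pi_1^{-1},\ \
\Pi_2^{-1}+\Pi_3^{-1}\bigr),\\
\Gamma&=\diag\bigl(2\pi_1\I,\ 4\pi_1\I,\ 2\Pi_2^{-1},\ 2\pi_3\I\bigr).
\end{align*}

\begin{thm}\label{thm:simplex}
Let $\norm g_1\le l$, and let \eqref{eq:vertex} hold at every nonzero vertex of
$\sigma$. If $0\in\sigma$, let also $\B=0$ and $\D=0$. Then $\M(x,g)\preceq0$ for
all $x\in\sigma$.
\end{thm}

\begin{proof}
Fix $u$ and $z$, and put
\[
K=l\beta+l\norm\mu\norm u+\rho^\top|z|+\hat s\norm\rho\norm u
+\vartheta\norm u\bigl(\norm z+\hat s\norm u\bigr).
\]
Evaluate the quadratic form of \eqref{eq:vertex} at $(1,u,z,v)$, where
\[
v=\tfrac14\bigl(\norm u\,e(\rho),\ \norm u\,e(\mu),\ |z|,\ \norm z\,e(u)\bigr).
\]
The terms that contain multipliers add up to
\[
\tfrac12u^\top\Pi_1^{-1}u+\tfrac12z^\top(\Pi_2^{-1}+\Pi_3^{-1})z
-\tfrac18\bigl(3\pi_1\norm u^2+z^\top\Pi_2^{-1}z+\pi_3\norm z^2\bigr)\ge0 .
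\]
Dropping them leaves
\begin{equation}\label{eq:scalar}
q(x_j)+\tfrac12nKc_j\le0 .
\end{equation}
This also holds if $x_j=0$, since then $c_j=0$ and
$q(0)=-u^\top\R u+z^\top\Q^{-1}z$.

Differentiating \eqref{eq:q} term by term shows that every second partial
derivative of $q$ is at most $2K$ in absolute value on $\sigma$. The Hessian of $q$
thus has norm at most $2nK$, so $q(x)+nK\norm x^2$ is convex on $\sigma$. For
$x=\sum_j\lambda_jx_j\in\sigma$, Jensen's inequality, \eqref{eq:var} and
\eqref{eq:scalar} give
\[
q(x)\le\sum_j\lambda_jq(x_j)+nK\Bigl(\sum_j\lambda_j\norm{x_j}^2-\norm x^2\Bigr)
\le\sum_j\lambda_j\bigl(q(x_j)+\tfrac12nKc_j\bigr)\le0 .\qedhere
\]
\end{proof}

Trading a multiplier for a product of norms is the easy direction of Petersen's
lemma \cite{Petersen}. Reducing an LMI to vertices through convexity of its
quadratic form is familiar from \cite{GAC}. The variance bound for interpolation
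on a simplex is the sharp estimate of Waldron \cite{Waldron}. With \eqref{eq:var}
it gives half the bound of \cite[Lemmas 9 and 18]{SB}, which is why the crude
estimate $2K$ suffices.

\subsection{Bounds on a Ball}

Let $B_\epsilon\subset\Xcal$, and let $\beta_\epsilon$, $\rho_\epsilon$,
$\mu_\epsilon$ and $\theta_\epsilon$ be curvature bounds on $B_\epsilon$ for $f$,
$h$, $G$ and $J$. Put
\begin{align*}
b_f&=n^{3/2}\beta_\epsilon\epsilon,&
b_G&=n^{3/2}m^{1/2}\mu_\epsilon\epsilon^2,&
a_G&=\epsilon\bigl(\textstyle\sum_k\norm{G_k'(0)}^2\bigr)^{1/2},\\
b_h&=np^{1/2}\rho_\epsilon\epsilon,&
b_J&=n(pm)^{1/2}\theta_\epsilon\epsilon^2,&
a_J&=\epsilon\bigl(\textstyle\sum_k\norm{J_k'(0)}^2\bigr)^{1/2}.
\end{align*}
For symmetric $\bP$, the dissipation matrix of the linearization is
\[
\bL(\bP)=\bmat{\bP\A+\A^\top\bP&\bP\B-\C^\top\bS&\C^\top\\
 *&-\R-\bS^\top\D-\D^\top\bS&\D^\top\\ *&*&\Q^{-1}} .
\]
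For $l_p\ge0$, the LMI on the ball is
\begin{equation}\label{eq:ball}
\bmat{\bL(\bP)+\Delta_\epsilon&\F_\epsilon^\top\\ \F_\epsilon&-\Gamma_\epsilon}
\preceq0,
\end{equation}
where $\F_\epsilon$ is the matrix of the map
$(x,u,z)\mapsto(l_pa_Gx,\ \hat sb_hx,\ l_pb_Gx,\ b_hx,\ a_Ju,\ b_Ju)$ and
\begin{align*}
\Delta_\epsilon&=\diag\bigl(l_pb_f\I,\ \
\hat s(2a_J+b_J)\I+\Pi_4^{-1}+\tfrac12(\Pi_5^{-1}+\Pi_6^{-1}),\ \
\Pi_8^{-1}+\tfrac12(\Pi_7^{-1}+\Pi_9^{-1})\bigr),\\
\Gamma_\epsilon&=\diag\bigl(\pi_4\I,\ 2\pi_5\I,\ 2\pi_6\I,\ 2\pi_7\I,\ \pi_8\I,\
2\pi_9\I\bigr).
\end{align*}

\begin{thm}\label{thm:ball}
If $\norm\bP\le l_p$ and \eqref{eq:ball} holds, then $\M(x,2\bP x)\preceq0$ for all
$x\in B_\epsilon$.
\end{thm}

\begin{proof}
Fix $x\in B_\epsilon$, $u$ and $z$, and let $q_0$ be the quadratic form of
$\bL(\bP)$ at $(x,u,z)$. Evaluate \eqref{eq:ball} at $(x,u,z,v)$, where
\[
v=\bigl(\norm u\,e(x),\ \tfrac12\norm u\,e(x),\ \tfrac12\norm u\,e(x),\
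\tfrac12\norm z\,e(x),\ \norm z\,e(u),\ \tfrac12\norm z\,e(u)\bigr).
\]
The multiplier terms of $\Delta_\epsilon$ contribute at least
\[
(\pi_4+\tfrac12\pi_5+\tfrac12\pi_6)\norm u^2
+(\pi_8+\tfrac12\pi_7+\tfrac12\pi_9)\norm z^2=v^\top\Gamma_\epsilon v .
\]
So the multipliers can again be dropped, which leaves
\begin{equation}\label{eq:scalarBall}
q_0+l_p\norm x\,r_1+r_2\bigl(\norm z+\hat s\norm u\bigr)\le0,
\end{equation}
where $r_1=b_f\norm x+(2a_G+b_G)\norm u$ and $r_2=b_h\norm x+(2a_J+b_J)\norm u$.

Expand each entry of $f,G,h,J$ to first order at the origin. Its remainder is at
most $\frac n2\norm x^2$ times its curvature bound. Taking Frobenius norms gives
$2\norm{f-\A x+Gu}\le r_1$ and $2\norm{h-\C x+Ju}\le r_2$. For $g=2\bP x$,
\[
q(x)=q_0+2x^\top\bP(f-\A x+Gu)+2(h-\C x+Ju)^\top(z-\bS u),
\]
and this is at most the left side of \eqref{eq:scalarBall}.
\end{proof}

\section{Local dissipativity analysis}\label{sec:analysis}

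\subsection{Storage function conditions}

The constraints of \cite{SB} on a CPA function $V_C$ are that, for each
$\sigma\in\Tcal$,
\begin{equation}\label{eq:cpa}
\begin{gathered}
V_C\ge0\text{ at the vertices of }\sigma,\qquad
\norm{\nabla V_{C,\sigma}}_1\le l_\sigma,\\
\text{\eqref{eq:vertex} holds at each nonzero vertex of $\sigma$, with }
g=\nabla V_{C,\sigma}\text{ and }l=l_\sigma .
\end{gathered}
\end{equation}

\begin{thm}[{\cite[Theorem 12]{SB}}]\label{thm:cpa}
Let $\B=0$ and $\D=0$, let $\Tcal$ triangulate $\Xcal$, and let $V_C$ satisfy
\eqref{eq:cpa}. Then $\M(x,\nabla V_{C,\sigma})\preceq0$ whenever
$x\in\sigma\in\Tcal$, and $V_C$ is a storage function.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:simplex} to each simplex, and then
Lemma~\ref{lem:integrate}.
\end{proof}

For general $\B$ and $\D$, a quadratic function $V_P(x)=x^\top\bP x$ is used near
the origin. Let $\Psi\subset B_\epsilon\subset\Xcal$, and let $\Tcal$ triangulate
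$\Xcal\setminus\Psi^\circ$. As is implicit in \cite{SB}, $\Psi$ is a closed
neighborhood of the origin whose boundary is a union of faces of $\Tcal$. The
further constraints of \cite{SB} are
\begin{gather}
\bP\succ0,\qquad\norm\bP\le l_p,\qquad\text{\eqref{eq:ball} holds},
\label{eq:quad}\\
V_C\ge V_P\text{ at the vertices in }\partial\Psi,\qquad
V_C\le V_P\text{ at the vertices in }B_\epsilon\setminus\Psi .\label{eq:match}
\end{gather}
The combined function $V$ equals $V_P$ on $\Psi$, $\min(V_P,V_C)$ on
$B_\epsilon\setminus\Psi$, and $V_C$ on $\Xcal\setminus B_\epsilon$. Our added
constraint is
\begin{equation}\label{eq:extra}
V_C(x_j)\le x_j^\top\bP x_k\quad(0\le j,k\le n)\quad
\text{on each simplex that meets }\partial B_\epsilon .
\end{equation}

\begin{thm}[{cf.\ \cite[Theorem 13]{SB}}]\label{thm:combined}
Let \eqref{eq:cpa}--\eqref{eq:match} hold. Then every piece of $V$ satisfies the
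matrix inequality: $\M(x,\nabla V_P(x))\preceq0$ on $B_\epsilon$, and
$\M(x,\nabla V_{C,\sigma})\preceq0$ on each $\sigma\in\Tcal$. If $V_C\le V_P$ on
$\partial B_\epsilon$, and in particular if \eqref{eq:extra} holds, then $V$ is a
continuous storage function.
\end{thm}

\begin{proof}
No simplex contains the origin, so Theorems~\ref{thm:simplex} and~\ref{thm:ball}
give the first claim. Multiplying \eqref{eq:extra} by $\lambda_j\lambda_k$ and
summing gives $V_C\le V_P$ on $\partial B_\epsilon$. Since $V_P$ is convex,
\eqref{eq:match} gives $V_C\ge V_P$ on $\partial\Psi$. The three formulas for $V$
therefore agree where the closed sets $\Psi$, $B_\epsilon\setminus\Psi^\circ$ and
$\Xcal\setminus B_\epsilon^\circ$ overlap. So $V$ is continuous, and
Lemma~\ref{lem:integrate} applies.
\end{proof}

\subsection{The Optimization Problems}

Problems 1 and 2 of \cite{SB} optimize the supply rate subject to these
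constraints. Their objectives do not affect feasibility, so we fix the supply rate
and state only the constraints.

\begin{problem}\label{prob:cpa}
For $\B=0$ and $\D=0$, and given a triangulation of $\Xcal$, find $V_C$,
$l_\sigma$ and $\Pi_1,\Pi_2,\Pi_3$ that satisfy \eqref{eq:cpa}.
\end{problem}

\begin{problem}\label{prob:both}
Given $\epsilon$, $\Psi$ and $\Tcal$, find $V_C$, $\bP$, $l_\sigma$, $l_p$ and
$\Pi_1,\dots,\Pi_9$ that satisfy \eqref{eq:cpa}--\eqref{eq:extra}.
\end{problem}

Constraint \eqref{eq:extra} is linear in $V_C$ and $\bP$, so it preserves
convexity. Every solution of Problem~\ref{prob:both} also satisfies the
constraints as printed in \cite{SB}.

\section{Solution guarantees}\label{sec:guarantees}

In this section $\hat s$ is fixed, and all curvature bounds are at most one
constant, as they are when taken to be the exact maxima.

\begin{assum}\label{as:strict}
The set $\Xcal$ has a triangulation, and some nonnegative
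$\phi\in\mathcal C^1(\Xcal)$ satisfies $\M(x,\nabla\phi(x))\prec0$ for all
$x\in\Xcal\setminus\{0\}$.
\end{assum}

We use the edgewise subdivisions $\Tcal^N$, $N\ge1$, of a triangulation $\Tcal$
\cite{Freudenthal,EG}. Each is a triangulation that refines $\Tcal$. Its vertices
are the points whose barycentric coordinates in $\Tcal$ are multiples of $1/N$.
Each of its simplices is a translate of $\tau/N$, where $\tau$ lies in a finite
family of simplices that does not depend on $N$. In particular, diameters are
$O(1/N)$. In a simplex of $\Tcal$ at the origin, the new vertices lie in $1/N$
times a fixed lattice. Hence all nonzero vertices of $\Tcal^N$ have norm at least
$\gamma/N$, for a constant $\gamma>0$.

\begin{lem}\label{lem:refine}
Fix a triangulation $\Tcal$ of $\Xcal$ and numbers $l,\kappa>0$. Let $N$ be large
enough, and let $\Pi_i^{-1}=N^{-2}\I$ for $i=1,2,3$. Then, at every nonzero vertex
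$x_j$ of every simplex of $\Tcal^N$, the inequality
$\M(x_j,g)\preceq-\kappa\norm{x_j}\I$ implies \eqref{eq:vertex}.
\end{lem}

\begin{proof}
Uniformly over all simplices, $\Delta_j$ and $\F_j$ are $O(N^{-2})$, and
$\Gamma^{-1}$ is $O(N^2)$. So the Schur complement
$\M(x_j,g)+\Delta_j+\F_j^\top\Gamma^{-1}\F_j$ is at most
$\bigl(-\kappa\gamma/N+O(N^{-2})\bigr)\I$.
\end{proof}

Away from the origin we interpolate $\phi$, as is usual in the CPA method
\cite{BGH,GH}. We first raise $\phi$ by a constant, so that it crosses a given
local function $U$. Joining a local and a global function across an annulus is
also an established device; see \cite{AP}.

\begin{lem}\label{lem:interp}
Let Assumption~\ref{as:strict} hold, let $\Tcal$ triangulate $\Xcal$, and let
$B_\epsilon\subset\Xcal^\circ$. Let $U:\IR^n\to\IR$ be continuous, with
$U(0)=\phi(0)$ and $U>\phi$ on $\partial B_\epsilon$. There are $\eta,\kappa,l>0$
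and $r\in(0,\epsilon)$ such that, for all large $N$, the CPA interpolant $W\ge0$ of
$\phi+\eta$ on $\Tcal^N$ satisfies the following for each $\sigma\in\Tcal^N$.
\begin{itemize}
\item[(a)] If $\sigma$ meets $B_r$, then $\sigma\subset B_\epsilon$ and $W>U$ on
$\sigma$.
\item[(b)] If $\sigma$ meets $\partial B_\epsilon$, then $W<U-\eta$ on $\sigma$.
\item[(c)] $\norm{\nabla W_\sigma}_1\le l$, and
$\M(x,\nabla W_\sigma)\preceq-\kappa\norm x\I$ for $x\in\sigma\setminus B_r$.
\end{itemize}
\end{lem}

\begin{proof}
Choose $\eta$ with $\phi+2\eta<U$ on $\partial B_\epsilon$, and then $r$ with
$U<\phi+\eta$ on $B_r$. Choose $\kappa$ with
$\M(x,\nabla\phi(x))\prec-\kappa\norm x\I$ on $\Xcal\setminus B_r^\circ$, and let
$l>\max_\Xcal\norm{\nabla\phi}_1$. These are strict inequalities on compact sets,
and the diameters tend to zero. It is therefore enough that $W(x)-\phi(x)\to\eta$
and $\nabla W_\sigma-\nabla\phi(x)\to0$, uniformly over $x\in\sigma\in\Tcal^N$. The
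first limit follows from uniform continuity of $\phi$. By the mean value theorem
and uniform continuity of $\nabla\phi$,
\[
N(x_j-x_0)^\top\bigl(\nabla W_\sigma-\nabla\phi(x)\bigr)\to0\qquad(1\le j\le n)
\]
uniformly. The vectors $N(x_j-x_0)$ form one of finitely many bases, so the second
limit follows.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 15]{SB}}]\label{thm:findCPA}
Let Assumption~\ref{as:strict} hold, let $\B=0$ and $\D=0$, and let $\A$ be
Hurwitz. Then Problem~\ref{prob:cpa} is feasible for some triangulation of $\Xcal$.
\end{thm}

Near the origin we use a polyhedral Lyapunov function for $\A$, a classical object
\cite{MP,Blanchini}. The storage function is completed before the final mesh is
chosen, so no fan as in \cite{GH} has to be analyzed.

\begin{proof}
Take $\bP\succ0$ with $\bP\A+\A^\top\bP\prec0$, and a finite subset $\mathcal N$ of
the ellipsoid $x^\top\bP x=1$. For $x$ on the ellipsoid, the points
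$a\in\mathcal N$ that maximize $a^\top\bP x$ are those nearest to $x$ in the norm
defined by $\bP$. If $\mathcal N$ is dense enough, $a^\top\bP x$ and
$-a^\top\bP\A x$ thus have a positive lower bound over all such pairs. Put
$\mathcal H=\lambda\bP\mathcal N$ with $\lambda$ large. By homogeneity, whenever
$g$ maximizes $g^\top x$ over $\mathcal H$,
\[
g^\top x\ge(1+\norm{\nabla\phi(0)})\norm x,\qquad g^\top\A x\le-2\norm x .
\]
Let $U(x)=\phi(0)+\max_{g\in\mathcal H}g^\top x$. Then $U\ge0$, and $U>\phi$ for
small $x\ne0$. For a maximizing $g$, the corner entry of $\M(x,g)+\norm x\I$ is at
most $-\norm x+O(\norm x^2)$. Since $\B=0$ and $\D=0$, the rest of its first row is
$O(\norm x)$, and the remaining block tends to $\diag(-\R,\Q^{-1})\prec0$. By a
Schur complement, for small $\epsilon$,
\begin{equation}\label{eq:local}
\M(x,g)\preceq-\norm x\I\qquad
\text{for all $x\in B_\epsilon$ and all maximizing $g$.}
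\end{equation}

Fix such an $\epsilon$, small enough for Lemma~\ref{lem:interp}, and one
interpolant $W$ from that lemma. Let $V_C=\min(U,W)$ on $B_\epsilon$ and $V_C=W$
elsewhere. By (b), $V_C=W$ on every simplex not contained in $B_\epsilon^\circ$, so
$V_C$ is continuous. It is also nonnegative. Cut the simplices along all
hyperplanes on which two distinct affine pieces of $U$ or $W$ agree, and let
$\mathcal S$ be the barycentric subdivision of the resulting complex.

On each $\sigma\in\mathcal S$, either $V_C=W$, or $\sigma\subset B_\epsilon$ and
$V_C=U$ is a single affine piece. In the first case $\sigma$ misses $B_r$, by (a).
So (c) and \eqref{eq:local} give
$\M(x,\nabla V_{C,\sigma})\preceq-\min(\kappa,1)\norm x\I$ on every
$\sigma\in\mathcal S$. Subdividing $\mathcal S$ changes neither $V_C$ nor its
finitely many gradients. By Lemma~\ref{lem:refine}, $V_C$ satisfies \eqref{eq:cpa}
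on $\mathcal S^N$ for large $N$.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 16]{SB}}]\label{thm:findQuad}
If $\bP\succ0$ and $\bL(\bP)\prec0$, then \eqref{eq:quad} holds for all small
$\epsilon>0$, with $l_p=\norm\bP$ and $\Pi_i^{-1}=\epsilon\I$ for $4\le i\le9$.
\end{thm}

\begin{proof}
Here $\Delta_\epsilon$ and $\F_\epsilon$ are $O(\epsilon)$, and
$\Gamma_\epsilon^{-1}$ is $O(1/\epsilon)$. The Schur complement of
$-\Gamma_\epsilon$ in \eqref{eq:ball} is therefore $\bL(\bP)+O(\epsilon)$.
\end{proof}

\begin{thm}[{cf.\ \cite[Theorem 17]{SB}}]\label{thm:findBoth}
Let Assumption~\ref{as:strict} hold. Let $\bP\succ0$ satisfy $\bL(\bP)\prec0$, and
let $\phi(x)\le x^\top\bP x$ near the origin. Then Problem~\ref{prob:both} is
feasible for some $\epsilon>0$, some $\Psi$ and some triangulation of
$\Xcal\setminus\Psi^\circ$.
\end{thm}

\begin{proof}
Add a small positive multiple of $\I$ to $\bP$, keeping $\bL(\bP)\prec0$. Then
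$V_P(0)=\phi(0)=0$, and $V_P>\phi$ for small $x\ne0$. Choose $\epsilon$ small
enough for Theorem~\ref{thm:findQuad}, which gives \eqref{eq:quad}, and for
Lemma~\ref{lem:interp} with $U=V_P$. Take $W$ from that lemma, with $N$ large.

Let $Z$ be the set of vertices in $B_\epsilon$ at which $W\ge V_P$. Let $\Psi$ be
the union of the faces of $\Tcal^N$, of any dimension, whose vertices all lie in
$Z$. Then $\Psi\subset B_\epsilon$ by convexity, and by (a) $\Psi$ contains every
simplex that meets $B_r$. The $n$-simplices not contained in $\Psi$ triangulate
$\Xcal\setminus\Psi^\circ$. They meet $\Psi$ in $\partial\Psi$, which is thus a
union of their faces. Let $V_C=W$ on these simplices.

A vertex lies in $\Psi$ exactly when it lies in $Z$, which gives \eqref{eq:match}.
Property (c) and Lemma~\ref{lem:refine} give \eqref{eq:cpa}. Finally,
$x_j^\top\bP x_k=V_P(x_j)+O(1/N)$ on each simplex, so (b) gives \eqref{eq:extra}.
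\end{proof}

\section{Examples}

Two systems with $n=m=p=1$ explain where our statements differ from those printed
in \cite{SB}.

\subsection{A combined function with a jump}\label{sec:jump}

Let $\dot x=-x+u$ and $y=0$, with $(\Q,\bS,\R)=(-1,0,2)$. Take $\Xcal=[-3,3]$,
$\Psi=[-1,1]$, $\epsilon=2$ and $\Tcal=\{[-3,-1],[1,3]\}$. The functions $V_P=x^2$
and $V_C=4|x|-3$ agree at all four vertices, so \eqref{eq:match} holds. Let
$\hat s$ and all curvature bounds be zero, and let $l_\sigma=4$, $l_p=1$ and
$\Pi_i=2$. Then $\F_j$ and $\F_\epsilon$ vanish, and the leading blocks of
\eqref{eq:vertex} and \eqref{eq:ball} are
\[
\bmat{-4|x_j|&\pm2&0\\ \pm2&-7/4&0\\ 0&0&-1/2}\preceq0,\qquad
\bmat{-2&1&0\\ 1&-1&0\\ 0&0&0}\preceq0 .
\]
So \eqref{eq:cpa}--\eqref{eq:match} hold. However, $V(2)=4$, while $V(x)>5$ for
$x>2$. With $x(0)=2$ and $u=3$, the left side of \eqref{eq:diss} exceeds $1$ for
every $T>0$, and the right side is $18T$. Thus \eqref{eq:cpa}--\eqref{eq:match}
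alone do not make $V$ a storage function.

\subsection{A system with a degenerate linearization}\label{sec:strict}

Let $\dot x=-x^3$ and $y=x^2$ on $\Xcal=[-1,1]$, with $(\Q,\bS,\R)=(-1,0,1)$.
Assumption~\ref{as:strict} holds with $\phi=x^2$. For $\bP=1$ we have
$\phi\le x^\top\bP x$ and $\bL(\bP)=\diag(0,-1,-1)\preceq0$. The other conditions
of \cite[Theorems 15--17]{SB} compare the supply matrices with the inverse
multipliers. Since $J=0$, they hold for large $\Pi_i$.

Every triangulation contains a simplex $[0,\delta]$. There $\beta\ge6\delta$, and
the vertex $\delta$ has weight $2\delta^2$. The corner entry of \eqref{eq:vertex}
at that vertex is at least $(6l-g)\delta^3\ge0$, while its row contains the
off-diagonal entry $h(\delta)\ne0$. So \eqref{eq:vertex} fails. The corner entry of
\eqref{eq:ball} is at least $6l_p\epsilon^2>0$, so \eqref{eq:ball} fails as well.
Neither problem is feasible, even if the supply rate is changed. Hence the Hurwitz
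condition cannot be dropped from Theorem~\ref{thm:findCPA}, and $\bL(\bP)\preceq0$
is not enough in Theorems~\ref{thm:findQuad} and~\ref{thm:findBoth}.

\section{Conclusion}

The LMIs of Strong and Bridgeman encode scalar estimates for the function $q$ in
\eqref{eq:q}. One test vector per LMI recovers these estimates, and the matrix
inequality then follows from Jensen's inequality or Taylor's theorem. The CPA
certificate holds as printed, and the combined one yields a storage function once
\eqref{eq:extra} is added. Under the strictness and comparison hypotheses of
Section~\ref{sec:guarantees}, both can be satisfied by joining a local function to
a raised interpolant of $\phi$.

\end{document}
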